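# Optimal Approximate Pareto Frontiers for Submodular Utility under Linear and Pairwise-Distance Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a team, a seed set or a list of recommendations means trading a monotone submodular utility against a cost. Vombatkere and Terzi computed $(\alpha_1,\alpha_2)$-approximate Pareto frontiers for linear and diameter costs, and left pairwise-distance costs open.

We extend their guarantees to the $\ell_p$-norm of the pairwise distances, alone or added to a linear cost, and determine the optimal tradeoff between $\alpha_1$ and $\alpha_2$. For the pairwise cost, polynomial time suffices when $\alpha_1<1-\exp(-(\alpha_2/2)^{p/2})$. Exponentially many value queries are needed when $\alpha_1>1-\exp(-\alpha_2^{p/2})$. Between the two curves, the complexity is $n^{\Theta(\log n)}$. The algorithms are deterministic. The lower bounds hold for randomized algorithms and use no complexity assumption.

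## 1 Introduction

In team formation, influence maximization and recommender systems, the utility of a set of items is commonly monotone and submodular. Its cost often has two parts: a price for each item, such as a salary, and a charge for the distances between items, such as the effort of communicating. An $(\alpha_1,\alpha_2)$-approximate Pareto frontier is a list of solutions that matches every set up to a factor $\alpha_1$ in utility and $\alpha_2$ in cost.

Vombatkere and Terzi [1] treat the two parts separately. They give a $((1-1/e)(1-\varepsilon),(1+\varepsilon)O(\log n))$-approximate frontier for linear costs (their Proposition 3) and a $(1,2)$-approximate frontier for the diameter (their Proposition 5). They prove no lower bounds, and they ask for similar guarantees for tree or pairwise-distance costs.

In this paper, we control the linear, diameter and pairwise-distance costs together. In polynomial time we compute one family of solutions with the following property. For every set $O$ and every $t>0$, some member has a $(1-e^{-t}-\varepsilon)$ fraction of the utility of $O$, and its costs exceed those of $O$ by at most these factors:

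| Linear cost | Diameter | $\ell_p$-norm of pairwise distances |
|---|---|---|
| $\max\{1,t\}$ | $2$ | $\max\{1,2t^{2/p}\}$ |

The first two guarantees are known separately. Our contributions are the third, its combination with the other two, and a proof that it is optimal. For example, take the sum of pairwise distances and allow no excess cost. The best utility factor with polynomially many queries is then $1-e^{-1/\sqrt2}\approx0.507$, and every factor strictly between this value and $1-1/e$ takes $n^{\Theta(\log n)}$ queries. Theorem 1 gives the full statement.

## 2 Related Work

**Submodular Maximization with Constraints.** The factor $1-1/e$ is achievable under one knapsack constraint [2], and up to $\varepsilon$ under any fixed number of them [3]. Feldman and Kuhnle [4] give the optimal bicriteria tradeoff for one knapsack, so we claim no new ratio for the linear cost alone. Our seeds follow [2, 3], and our greedy primitive is a version of the multiplicative-update method of Azar and Gamzu [5].

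**Graph-Based Costs.** Replacing all pairwise distances by distances to one center loses a factor of two. This idea appears in min-sum clustering [6] and in team formation with complete skill coverage [7]. Combined with [3], it essentially gives the point $\alpha_2=2$ of our polynomial-time curve. We also use linearization by sampling [8], sensitivity sampling [9] and sampled centroids [10]. Tree costs, the other half of the question in [1], lead to the polymatroid Steiner problem; see [11] for recent progress. We do not treat them.

**Approximate Pareto Frontiers and Their Limits.** Geometric grids for Pareto approximation go back to Papadimitriou and Yannakakis [12]. Our exponential lower bound is the classical hidden-set argument [13, 14].

The quasi-polynomial lower bound is our main technical result. Barriers of this kind are known for finding dense subgraphs under complexity assumptions [15]. We instead give the algorithm a fixed graph and unlimited computation, and hide a clique in the utility. Three earlier ideas enter the construction:

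- lowering a submodular function on many nearly disjoint sets, due to Balcan and Harvey [16];
- studying dense orthogonality relations by additive combinatorics, as in [17];
- replacing an almost invariant subgroup by an invariant one, as in [18].

## 3 Preliminaries

Let $\mathcal V$ be a ground set of $n$ items. For $a:\mathcal V\to\mathbb R_{\ge0}$, write $a(S)=\sum_{i\in S}a(i)$.

**Submodular Utilities.** The utility $f$ is non-negative, monotone and submodular, and $f(i\mid S)=f(S\cup\{i\})-f(S)$. It is accessed by value queries. A frontier reports the utility of its solutions, so each returned solution counts as a query. Real arithmetic has unit cost.

**Cost Functions.** Items have weights $w(i)\ge0$ and shortest-path distances $d(i,j)$ in a connected weighted graph. Fix $p\in[1,\infty)$. We consider four costs:

- *Linear:* $c_\ell(S)=w(S)$.
- *Diameter:* $c_d(S)=\max_{i,j\in S}d(i,j)$.
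- *Pairwise:* $c_p(S)=\big(\sum_{\{i,j\}\subseteq S}d(i,j)^p\big)^{1/p}$.
- *Mixed:* $c_\ell(S)+\mu\, c_p(S)$, where $\mu\ge0$ is part of the input.

Let $D(i,j)=d(i,j)^p$, extended additively to sets in each argument. Put $Q(S)=D(S,S)=2c_p(S)^p$. The triangle inequality and convexity give
$$D(i,j)\le2^{p-1}\big(D(v,i)+D(v,j)\big)\quad\text{for all }i,j,v.\tag{1}$$

**Greedy Primitive.** A *resource* is a pair $(a,B)$ of non-negative item weights and a budget. The primitive receives a seed $S_0$, a pool $W\subseteq\mathcal V$, an accuracy $\eta\in(0,1/2)$ and at most $m$ resources. One resource has unit weights and a positive budget.

Set $\beta=(1+\ln m)/\eta$ and $\theta=\eta/\beta$. An item $i$ is *light* if $a(i)\le\theta B$ for every resource. Light items do not consume resources with $B=0$, so we then drop those resources and scale the others to $B=1$.

> **Algorithm 1: Greedy**
> 1. Set $T\gets\emptyset$ and record $S_0$.
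> 2. While $W\setminus(S_0\cup T)$ contains a light item:
>    - Set prices $\pi(i)=\sum_ae^{\beta a(T)}a(i)\big/\sum_ae^{\beta a(T)}$.
>    - Add to $T$ such an item maximizing $f(i\mid S_0\cup T)/\pi(i)$.
>    - Record $S_0\cup T$.

**Lemma 1.** *Let $L\subseteq W$ consist of light items, with $a(L)\le B$ for every resource. For every $t>0$, some recorded set $S_0\cup T$ satisfies $a(T)\le tB/(1+\eta)$ for every resource, and*
$$f(S_0\cup T)\ge(1-e^{-t}-4\eta)f(S_0\cup L).$$

*Proof.* Let $\Pi$ be the total price paid so far. Since $\beta a(i)\le\eta$, we have $e^{\beta a(i)}\le1+(1+\eta)\beta a(i)$. Adding $i$ therefore raises $\ln\sum_ae^{\beta a(T)}$ by at most $(1+\eta)\beta\pi(i)$. Hence $a(T)\le\eta+(1+\eta)\Pi$ for every resource.

At each step $\pi(L)\le1$. By submodularity, the chosen item gains at least $\pi(i)\big(f(S_0\cup L)-f(S_0\cup T)\big)$. Thus $f(S_0\cup T)\ge(1-e^{-\Pi})f(S_0\cup L)$.

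Take the last recorded set with $\eta+(1+\eta)\Pi\le t/(1+\eta)$, or $T=\emptyset$ if there is none. It satisfies the resource bounds. If the run ended there, the set contains $L$ and we are done. Otherwise, since each price paid is at most $\eta$, we have $\Pi\ge t/(1+\eta)^2-2\eta\ge(1-2\eta)t-2\eta$. The function $1-e^{-x}$ is concave and $1$-Lipschitz on $x\ge0$, so $1-e^{-\Pi}\ge1-e^{-t}-4\eta$. ∎

A budget $B$ *fits* a set $R$ if $a(R)\le B\le(1+\eta)a(R)$. For every $R$, a fitting budget lies in the polynomial-size grid
$$\mathcal B(a)=\{0\}\cup\{a(i)(1+\eta)^j:\ i\in\mathcal V,\ 0\le j\le\lceil\log_{1+\eta}n\rceil\}.$$

## 4 The Pareto-⟨f,c⟩ Problem

### 4.1 Problem Definition

**Definition 1.** A family $\mathcal P$ is an *$(\alpha_1,\alpha_2)$-approximate Pareto frontier* if, for every $O\subseteq\mathcal V$, some $S\in\mathcal P$ has $f(S)\ge\alpha_1f(O)$ and $c(S)\le\alpha_2c(O)$.

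This agrees with [1], because every set is weakly dominated by a Pareto-optimal one. The Pareto-$\langle f,c\rangle$ problem asks for such a family.

**Theorem 1.** *Fix $p\in[1,\infty)$, $\alpha_1\in(0,1]$ and $\alpha_2\ge1$. For the Pairwise cost, let*
$$t_-=(\alpha_2/2)^{p/2},\qquad t_+=\alpha_2^{p/2}.$$
*For the Mixed cost, replace each of these by its minimum with $\alpha_2$.*

1. *If $\alpha_1<1-e^{-t_-}$, an $(\alpha_1,\alpha_2)$-approximate frontier of size $O(n)$ can be computed in deterministic polynomial time.*
2. *If $1-e^{-t_-}<\alpha_1<1-e^{-t_+}$, such a frontier can be computed in deterministic time $n^{O(\log n)}$, and $n^{\Omega(\log n)}$ queries are necessary.*
3. *If $\alpha_1>1-e^{-t_+}$, then $2^{\Omega(n)}$ queries are necessary.*

*The lower bounds hold, for infinitely many $n$, against randomized algorithms that succeed with probability at least $1/2$.*

Section 5 proves the upper bounds and Section 6 the lower bounds.

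### 4.2 Real-World Instantiations

In team formation and influence maximization, the Mixed cost with $p=1$ is the total payment plus the total communication distance. The network is arbitrary, so Theorem 1 describes the worst case. In restaurant recommendation, distances are Euclidean. For $p\le2$, Proposition 3 below then attains the upper curve in polynomial time.

## 5 Computing Approximate Pareto Frontiers

Fix $\varepsilon\in(0,1)$ and let $\eta=\varepsilon/5$. The seed size is $\tau=\lceil(4+4^p)/(\eta\theta)\rceil$, where $\theta$ depends on the number $m$ of resources.

### 5.1 Polynomial-Time Algorithm

The pairwise cost of $S_0\cup T$ has three parts. The part inside the seed is fixed, and the part between $S_0$ and $T$ is linear in $T$. StarGreedy bounds the part inside $T$ by a product of two linear functions. It uses $m=4$ resources, so $\tau$ is constant.

> **Algorithm 2: StarGreedy**
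> 1. Put every set of at most $\tau$ items in $\mathcal P$.
> 2. Enumerate a ball $W=\{u:d(z,u)\le d(z,z')\}$ with $z,z'\in\mathcal V$, a seed $S_0$ of size $\tau$, a center $v\in\mathcal V$ and a count $k\in\{1,\dots,n\}$.
> 3. For all budgets $B_1,B_2,B_3$ from the corresponding grids, run Greedy with the resources
> $$(\mathbf 1,k),\quad(w,B_1),\quad(D(S_0,\cdot),B_2),\quad(D(v,\cdot),B_3).$$
> 4. Add all recorded sets to $\mathcal P$ and return it.

**Proposition 1.** *StarGreedy runs in polynomial time. For every $O\subseteq\mathcal V$ and $t>0$, it returns a set $S$ with*
$$f(S)\ge(1-e^{-t}-\varepsilon)f(O),\quad c_\ell(S)\le\max\{1,t\}\,c_\ell(O),\quad c_d(S)\le2c_d(O),\tag{2}$$
*and $c_p(S)\le\max\{1,2t^{2/p}\}\,c_p(O)$.*

*Proof.* There are polynomially many runs. If $|O|\le\tau$, take $S=O$. Otherwise, form $S_0$ by choosing $\tau$ items of $O$ one at a time, each of largest marginal utility. Put $R=O\setminus S_0$. By submodularity, $f(o\mid S_0)\le f(O)/\tau$ for every $o\in R$.

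Consider the run with this seed in which $z,z'$ attain the diameter of $O$, the center $v$ minimizes $D(v,R)$, $k=|R|$, and all budgets fit $R$. Then $O\subseteq W$ and $c_d(W)\le2c_d(O)$.

Let $L$ be the set of light items of $R$. Each resource excludes at most $1/\theta$ items of $R$. Hence $|R\setminus L|\le\eta\tau$ and $f(S_0\cup L)\ge(1-\eta)f(O)$. Lemma 1 gives a set $S=S_0\cup T\subseteq W$ with the required utility and with $a(T)\le t\,a(R)$ for every resource. This proves (2).

The choice of $v$ gives $|R|\,D(v,R)\le Q(R)$. By (1),
$$Q(T)\le2^p|T|\,D(v,T)\le2^pt^2Q(R).$$
Since $t\le\max\{1,t^2\}$, it follows that
$$Q(S)\le Q(S_0)+2tD(S_0,R)+Q(T)\le\max\{1,2^pt^2\}\,Q(O).\tag{3}$$
Taking $p$-th roots completes the proof. ∎

### 5.2 Algorithms for the Upper Curve

**The SampleGreedy algorithm.** To remove the factor two, we guess the total distance from every item to $R$.

**Lemma 2.** *One can list, in time $n^{O(\log n)}$, functions $b:\mathcal V\to\mathbb R_{\ge0}$ such that every nonempty $R$ has a listed $b$ with*
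$$D(u,R)\le b(u)\le(1+\eta)D(u,R)\quad\text{for all }u.$$
*Moreover, at most $4^p/\theta$ items $o\in R$ satisfy $D(u,o)>\theta D(u,R)$ for some $u$.*

*Proof.* Let $v$ minimize $D(v,R)$. Define a distribution on $R$ by
$$\nu(o)=\frac{D(v,o)}{2D(v,R)}+\frac1{2|R|}.$$
Summing (1) over centers in $R$ gives $|R|D(u,v)\le2^{p-1}(D(u,R)+D(v,R))\le2^pD(u,R)$. A second application of (1) yields
$$D(u,o)\le4^p\nu(o)D(u,R).\tag{4}$$
If $D(v,R)=0$, take $\nu$ uniform; then (4) is immediate. The second claim follows from (4).

For $o$ drawn from $\nu$, the variable $D(u,o)/\nu(o)$ has mean $D(u,R)$ and is at most $4^p$ times its mean. By Hoeffding's inequality and a union bound, some sample of $O(\log n)$ items estimates every $D(u,R)$ within a factor $1\pm\eta/8$.

Enumerate this sample, $v$, $|R|$, and a grid value that overestimates $D(v,R)$ by a factor at most $1+\eta/8$. These determine the estimates up to a further factor in $[1,1+\eta/8]$. Dividing by $1-\eta/8$ gives $b$. ∎

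SampleGreedy modifies StarGreedy by enumerating $b$ in place of $v$. It replaces the fourth resource by $(b,B_3)$ with $B_3\in\mathcal B(b)$, and adds the resources $(D(u,\cdot),b(u))$ for all $u\in\mathcal V$. Now $m=n+4$ and $\tau=O(\log n)$.

**Proposition 2.** *SampleGreedy runs in time $n^{O(\log n)}$. For every $O$ and $t>0$, it returns a set satisfying (2) and $c_p(S)\le\max\{1,t^{2/p}\}\,c_p(O)$.*

*Proof.* There are $n^{O(\log n)}$ runs. Follow the proof of Proposition 1, with $b$ chosen for $R$. All budgets fit $R$, and Lemma 2 gives $|R\setminus L|\le(4+4^p)/\theta\le\eta\tau$. So (2) holds as before. Lemma 1 also gives
$$Q(T)=\sum_{u\in T}D(u,T)\le\frac{t}{1+\eta}\,b(T)\le\frac{t^2}{1+\eta}\,b(R)\le t^2Q(R).$$
Use this bound in (3). ∎

**Distances of negative type.** We say that $D$ has *negative type* if $D(i,j)=\|x_i-x_j\|^2$ for some Euclidean vectors $x_i$. This holds for Euclidean distances with $p\le2$ [19] and for $\ell_1$ distances with $p=1$.

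**Proposition 3.** *If $D$ has negative type, the guarantee of Proposition 2 is achievable in deterministic polynomial time.*

*Proof.* For a multiset $Z$ with centroid $\bar x_Z$, let
$$a_Z(i)=\|x_i-\bar x_Z\|^2=D(i,Z)/|Z|-Q(Z)/(2|Z|^2).$$
Every nonempty $T$ satisfies $Q(T)=2|T|\,a_T(T)\le2|T|\,a_Z(T)$. If $Z$ consists of $j=\lceil1/\eta\rceil$ independent uniform samples from $R$, then $\mathbb E\,a_Z(R)=(1+1/j)a_R(R)$. So some such $Z$ has $2|R|\,a_Z(R)\le(1+\eta)Q(R)$.

Run StarGreedy with $a_Z$ in place of $D(v,\cdot)$, for all multisets $Z$ of size $j$. Lemma 1 gives $|T|\le t|R|/(1+\eta)$ and $a_Z(T)\le t\,a_Z(R)$. Hence $Q(T)\le t^2Q(R)$, and the rest of the proof is unchanged. ∎

### 5.3 Algorithm to Summarize the Pareto Frontier

Given a cost $c$, group the computed solutions by $\lfloor\log_{1+\varepsilon}f(S)\rfloor$, with a separate group for utility zero. Keep one cheapest solution from each group.

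**Proposition 4.** *This keeps $O(n/\varepsilon)$ solutions, preserves $\alpha_2$, and loses at most a factor $1+\varepsilon$ in $\alpha_1$.*

*Proof.* Only the size needs proof. Sort the singleton utilities as $y_1\le\dots\le y_n$, and let $s_i=y_1+\dots+y_i$. A nonempty $S$ with largest index $j$ has $y_j\le f(S)\le s_j$. For the least $i\ge1$ with $f(S)\le s_i$, we get $f(S)\ge\max\{y_i,s_{i-1}\}\ge s_i/2$. Each of the $n$ intervals $[s_i/2,s_i]$ meets $O(1/\varepsilon)$ groups. ∎

The upper bounds of Theorem 1 follow. Take $t=t_-$ in Proposition 1 or $t=t_+$ in Proposition 2, choose $\varepsilon$ small, and summarize.

## 6 Limits of Approximation

### 6.1 Lower Bound for the Lower Curve

We use a graph with $n^{\Omega(\log n)}$ nearly disjoint cliques. We design a utility under which the dense parts of any affordable set are almost worthless, and then restore the value of one hidden clique.

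**The graph.** Let $q$ be a power of two and $m\ge2$. Equip $E=\mathbb F_q^m\times\mathbb F_q^m$ with the nondegenerate alternating form $\langle(x,y),(x',y')\rangle=x\cdot y'-y\cdot x'$. The items are the one-dimensional subspaces of $E$, which we call *points*. Distinct points have distance $1$ if they are orthogonal and $2$ otherwise.

A *flat* is the set of points in an $m$-dimensional subspace. Each flat has $k=(q^m-1)/(q-1)$ points, and two distinct flats share at most $k/q$ points.

Let $\mathcal L$ be the family of flats whose points are pairwise orthogonal. It includes the graph of every symmetric $m\times m$ matrix, so $|\mathcal L|\ge q^{m^2/2}$. Since $n\le q^{2m}$, we have $|\mathcal L|=n^{\Omega(\log n)}$ for fixed $q$.

We use the following standard combination of the Balog–Szemerédi–Gowers theorem [20] and Ruzsa's theorem [21].

**Fact.** *For every $\gamma>0$ there is $\gamma'>0$ with the following property. Let $X$ be a nonempty subset of a finite $\mathbb F_2$-vector space, with at least $\gamma|X|^3$ solutions of $x_1+x_2=x_3+x_4$ in $X$. Then some coset $z+H$ of an additive subgroup has $|X\cap(z+H)|\ge\gamma'\max\{|X|,|H|\}$.*

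**Lemma 3.** *For all $\delta>0$ and $C\ge1$, there are $\kappa\in(0,1]$ and $q_0$ such that the following holds for all $q\ge q_0$ and all $m$. If $|S|\le Ck$ and $S\times S$ contains at least $\delta k^2$ orthogonal pairs, then some flat contains at least $\kappa k$ points of $S$.*

*Proof.* Implied constants depend only on $\delta$ and $C$, and $q$ is large in terms of them. Let $X$ be the set of nonzero vectors on the points of $S$. It is invariant under nonzero scalars, and $|X|=\Theta(q^m)$.

*Step 1: an additive subgroup.* Put $\widehat X(y)=\sum_{x\in X}(-1)^{\operatorname{Tr}\langle x,y\rangle}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. A point of $S$ contributes $q-1$ if it is orthogonal to $y$, and $-1$ otherwise. The average of $\widehat X$ over $X$ is therefore at least $q\delta k/C-Ck=\Omega(q^m)$.

By convexity, the number of solutions of $x_1+x_2=x_3+x_4$ in $X$ is
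$$q^{-2m}\sum_{y\in E}\widehat X(y)^4=\Omega(|X|^3).$$
The Fact gives an additive subgroup $H$ with $|H|=\Theta(q^m)$, and a set $X'=X\cap(z+H)$ of size $\Omega(q^m)$.

*Step 2: scalars almost preserve $H$.* For $\lambda\in\mathbb F_q$, let $\rho(\lambda)$ be the $\mathbb F_2$-rank of the map
$$\varphi_\lambda:H\to E/H,\qquad u\mapsto\lambda u+H.$$
Both $\rho(\lambda+\lambda')$ and $\rho(\lambda\lambda')$ are at most $\rho(\lambda)+\rho(\lambda')$. For $\lambda\ne0$ we have $2^{-\rho(\lambda)}=|H\cap\lambda H|/|H|$, so $\rho(1/\lambda)=\rho(\lambda)$.

For nonzero $\lambda$, the sets $\lambda X'$ all lie in $X$. By Cauchy–Schwarz, $|\lambda X'\cap\lambda'X'|$ is on average at least $|X'|^2/|X|=\Omega(|H|)$. This intersection lies in a coset of $\lambda H\cap\lambda'H$. Hence $\rho=O(1)$ on a set $\Lambda$ of $\Omega(q)$ scalars.

Since $|\Lambda|^2>q$, for every $\lambda$ the map $(\lambda_1,\lambda_2)\mapsto\lambda_1+\lambda\lambda_2$ has a collision on $\Lambda^2$. Thus $\lambda$ is a quotient of two differences of elements of $\Lambda$. It follows that $\rho(\lambda)\le r$ for all $\lambda\in\mathbb F_q$, for some integer $r=O(1)$.

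*Step 3: an $\mathbb F_q$-subspace.* For $u\in H$ and uniform $\lambda\in\mathbb F_q$, the vector $\varphi_\lambda(u)$ is uniform on the $\mathbb F_2$-space $E_u=(\mathbb F_qu+H)/H$. With $u$ also uniform,
$$\mathbb E_u\,|E_u|^{-1}=\Pr_{u,\lambda}[\varphi_\lambda(u)=0]\ge2^{-r}.$$
So $H_1=\{u\in H:\dim E_u\le r\}$ has at least $2^{-r-1}|H|$ elements.

Choose a maximal sequence $u_1,\dots,u_j\in H_1$ in which no $E_{u_i}$ is contained in the sum of the earlier spaces. Each $\varphi_\lambda(u_i)$ lies outside that sum with probability at least $1/2$, and the vectors for which this happens are linearly independent. Thus $j/2\le\mathbb E\rho(\lambda)\le r$. By maximality, $\sum_{u\in H_1}E_u$ has dimension at most $2r^2$.

The $\mathbb F_q$-span $U$ of $H_1$ therefore satisfies $|H_1|\le|U|\le2^{2r^2}|H|$. Its size is a power of $q$ and is $\Theta(q^m)$, so its dimension is exactly $m$.

*Step 4: the flat.* The subgroup $U\cap H$ has index $O(1)$ in $H$. Hence some coset $z'+U$ contains $\Omega(q^m)$ vectors of $X$. If $z'\notin U$, the nonzero multiples of this coset are $q-1$ disjoint cosets with the same property, contradicting $|X|=O(q^m)$. So $U$ contains $\Omega(k)$ points of $S$. ∎

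**Parameters.** Let $t=(\alpha_2/2)^{p/2}$, suppose $\alpha_1>1-e^{-t}$, and put $C=\alpha_2^{p/2}+1$. Choose $\delta\in(0,1/4]$ so small that $M=1+\delta^{-1}\ln(1/\delta)\ge C$ and
$$1-e^{-t}+\sqrt\delta+2\delta C<\alpha_1(1-2\delta).\tag{5}$$
Take $\kappa$ and $q_0$ from Lemma 3, and set
$$\sigma=\delta\kappa/4,\qquad N=\lceil4M/\sigma\rceil,\qquad K=16N^2e^{3N}/\sigma^2.$$
Finally, fix $q\ge q_0$ with $2KMN^2/q\le\delta\sigma/4$. In particular, $N^2/q\le\delta\sigma/2$ and $k\ge q\ge4/\sigma$. Only $m$ grows with $n$.

For a set $S$, write $s=|S|/k$, and write $x_U=|S\cap U|/k$ for each flat $U$. Call $S$ *small* if $s\le2M$, and call $U$ *active* in $S$ if $x_U>\sigma$. By inclusion–exclusion, any collection of at most $N$ flats satisfies
$$\sum_Ux_U\le s+N^2/q\le s+\delta\sigma/2.\tag{6}$$
Since $N\sigma\ge4M$, a small set has fewer than $N$ active flats.

**The utilities.** Following the smoothing idea of [14], define
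$$\psi(a)=\begin{cases}e^{-a},&0\le a\le2\sigma,\\ e^{-2\sigma}(1+2\sigma-a),&2\sigma\le a\le1,\end{cases}\qquad\Phi(a,b)=1-\psi(a)e^{-b}.$$
The function $\psi$ is positive, decreasing, convex and continuously differentiable. It satisfies $\psi(a)\le e^{-a}$ and $\psi(1)\le2\sigma$. Both partial derivatives of $\Phi$ are positive and nonincreasing in each variable.

For $A\in\mathcal L$, let
$$b_0(S)=s-(1-\delta)\sum_U(x_U-2\sigma)_+,\qquad g_0=\Phi(0,b_0),$$
$$b_A(S)=s-x_A-(1-\delta)\sum_{U\ne A}(x_U-2\sigma)_+,\qquad g_A=\Phi(x_A,b_A).$$
The functions $b_0$ and $b_A$ are submodular. They need not be monotone at points shared by several active flats, so $g_0$ and $g_A$ need not be submodular. We repair this with the correction
$$Y(S)=s\sum_{\{U,U'\}}(x_U-\sigma)_+(x_{U'}-\sigma)_+\frac{|S\cap U\cap U'|}{k},$$
where the sum is over pairs of distinct flats. For $*\in\{0\}\cup\mathcal L$, put $h_*=g_*-KY$. On small sets,
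$$0\le KY\le2KMN^2/q\le\delta\sigma/4.\tag{7}$$

**Lemma 4.** *Each $h_*$ is submodular on the subsets of any small set.*

*Proof.* Let $u,v\notin S$ be distinct, with $T=S\cup\{u,v\}$ small. Write $\Delta_u$ and $\Delta_{uv}$ for first and second differences at $S$. We must show $\Delta_{uv}h_*\le0$.

If $F$ and $G$ are non-negative, nondecreasing and supermodular, then expanding the product gives
$$\Delta_{uv}(FG)\ge\Delta_uF\,\Delta_vG+\Delta_vF\,\Delta_uG\ge0.\tag{8}$$
So every term of $Y$ is supermodular.

Let $z$ be the argument of $\Phi$ in $g_*(S)$, and let $z_u,z_v$ be its first differences. The first coordinate is modular, the second is submodular, and $\Phi$ is increasing. Hence
$$\begin{aligned}\Delta_{uv}g_*&\le\Phi(z+z_u+z_v)-\Phi(z+z_u)-\Phi(z+z_v)+\Phi(z)\\&=\int_0^1\big(\nabla\Phi(z+z_v+\xi z_u)-\nabla\Phi(z+\xi z_u)\big)\cdot z_u\,d\xi.\end{aligned}\tag{9}$$
Call a point *crowded* if it lies in two flats with $x_U(T)>2\sigma$.

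*Case 1: neither $u$ nor $v$ is crowded.* Each of them affects at most one penalty term, so $\Delta_ub_0,\Delta_vb_0\ge0$. Then (9) gives $\Delta_{uv}g_0\le0$.

If $x_A(T)\le2\sigma$, then $g_A=g_0$ on all subsets of $T$. Otherwise, an uncrowded point of $A$ leaves $b_A$ unchanged, and an uncrowded point outside $A$ does not decrease it. So $z_u,z_v\ge0$, and (9) gives $\Delta_{uv}g_A\le0$. Subtracting $KY$ preserves these inequalities.

*Case 2: one of them, say $v$, is crowded.* Let $U,U'$ be two flats witnessing this. At $S$, both $x_U$ and $x_{U'}$ are at least $2\sigma-2/k\ge3\sigma/2$. Apply (8) to their term of $Y$, with $F=s$. This gives $\Delta_{uv}Y\ge\sigma^2/(4k^2)$.

Fewer than $N$ flats are active in $T$. So the coordinates of $z_u,z_v$ are at most $N/k$ in absolute value, and all arguments in (9) lie in $[0,1]\times[-3N,\infty)$. There, each partial derivative of $\Phi$ is $e^{3N}$-Lipschitz in each variable. Therefore
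$$\Delta_{uv}g_*\le4N^2e^{3N}/k^2\le K\Delta_{uv}Y.\qquad∎$$

**Lemma 5.** *For every small set $T$ and every $A\in\mathcal L$:*

1. *$h_A(T)\ge h_0(T)\ge0$, and $h_A(T)=h_0(T)$ unless $A$ is active in $T$;*
2. *if $|T|>Mk$, then $h_0(T)\ge1-2\delta$;*
3. *if $A\subseteq T$, then $h_A(T)\ge1-2\delta$.*

*Proof.* We have $\psi(x_A)\le e^{-x_A}$ and $x_A+b_A\ge b_0$, with equality in both when $x_A\le2\sigma$. This gives the comparison between $h_A$ and $h_0$.

Applying (6) to the active flats gives $b_0\ge\delta s-\delta\sigma/2$. If no flat is active, then $h_0=1-e^{-s}\ge0$. Otherwise $s>\sigma$, so $g_0\ge1-e^{-\delta\sigma/2}\ge\delta\sigma/4$, and (7) gives $h_0\ge0$.

If $s>M$, then $b_0\ge\ln(1/\delta)$, and (7) gives part 2.

If $A\subseteq T$, then $A$ is active, and (6) gives $b_A\ge-\delta\sigma/2$. Thus $g_A\ge1-2\sigma e^{\delta\sigma/2}\ge1-\delta$, and (7) gives part 3. ∎

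The final utilities are
$$f_*(S)=\min\Big(\{1-2\delta\}\cup\{h_*(T):S\subseteq T,\ |T|\le Mk\}\Big).$$

**Lemma 6.** *Each $f_*$ is non-negative, monotone and submodular. Moreover:*

1. *$f_A(A)=1-2\delta$;*
2. *for each $S$, fewer than $N$ flats $A\in\mathcal L$ have $f_A(S)\ne f_0(S)$;*
3. *if $c_p(S)\le\alpha_2c_p(A)$ for some $A\in\mathcal L$, then $f_0(S)<\alpha_1(1-2\delta)$.*

*Proof.* Monotonicity is immediate. Non-negativity and part 1 follow from Lemma 5.

For submodularity, take two sets $S_1,S_2$. If either has value $1-2\delta$, the submodular inequality follows from monotonicity. Otherwise let $T_1,T_2$ attain their minima. Their union is small, so Lemma 4 gives
$$f_*(S_1)+f_*(S_2)\ge h_*(T_1\cap T_2)+h_*(T_1\cup T_2)\ge f_*(S_1\cap S_2)+f_*(S_1\cup S_2).$$
When $|T_1\cup T_2|>Mk$, the last step uses parts 1 and 2 of Lemma 5.

For part 2, note that $f_A\ge f_0$. So the two agree if $f_0(S)=1-2\delta$. Otherwise fix a set $T$ attaining $f_0(S)$. Unless $A$ is active in $T$, we have $f_A(S)\le h_A(T)=h_0(T)=f_0(S)$.

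For part 3, we have $|S|(|S|-1)\le Q(S)\le\alpha_2^pk^2$, so $|S|\le Ck\le Mk$. Start with $I=S$. While $I\times I$ has at least $\delta k^2$ orthogonal pairs, take a flat from Lemma 3 and delete its points from $I$. The flats used are distinct.

Suppose a flat $U$ deletes $yk$ points. Then $y\ge\kappa$, so its penalty in $b_0(S)$ is at least $(1-\delta)(y-2\sigma)\ge(1-2\delta)y$. At the end, therefore,
$$b_0(S)\le|I|/k+2\delta C.$$
Non-orthogonal pairs are at distance $2$, so $2^p(|I|^2-\delta k^2)\le Q(S)\le\alpha_2^pk^2$. This gives $|I|/k\le t+\sqrt\delta$. Hence
$$f_0(S)\le g_0(S)\le1-e^{-t}+\sqrt\delta+2\delta C,$$
and (5) finishes the proof. ∎

**Proposition 5.** *If $\alpha_1>1-\exp(-(\alpha_2/2)^{p/2})$, computing an $(\alpha_1,\alpha_2)$-approximate frontier for the Pairwise cost takes $n^{\Omega(\log n)}$ queries, even when all distances are $1$ or $2$.*

*Proof.* Suppose an algorithm makes at most $J$ queries, including its outputs. Fix its random bits and run it on $f_0$. By Lemma 6, for all but at most $JN$ flats $A\in\mathcal L$, the function $f_A$ agrees with $f_0$ on every query. For such $A$ the run on $f_A$ is identical, and by parts 1 and 3 no output approximates $O=A$.

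For uniform $A\in\mathcal L$, the success probability is thus at most $JN/|\mathcal L|$. So $J\ge|\mathcal L|/(2N)=n^{\Omega(\log n)}$. ∎

*Discussion.* As $p\to\infty$, the lower curve tends to $0$ for $\alpha_2<2$ and to $1$ for $\alpha_2>2$. This matches the $(1,2)$ guarantee of [1] for the diameter, and the same instances show that its factor $2$ is optimal. A set of diameter below $2$ is pairwise orthogonal and so lies in a flat, which gives $f_0\le\delta+2\sigma\le2\delta$. Hence, for the diameter with $\alpha_2<2$, polynomially many queries achieve no constant $\alpha_1>0$.

### 6.2 Lower Bound for the Upper Curve

We include the classical argument [13, 14] for completeness.

**Proposition 6.** *Let $t=\alpha_2^{p/2}$ for the Pairwise cost and $t=\alpha_2$ for the Linear cost. If $\alpha_1>1-e^{-t}$, then $2^{\Omega(n)}$ queries are necessary, even with unit weights and unit distances.*

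*Proof.* Choose $\delta>0$ with $1-e^{-t}<\alpha_1(1-\delta)$, and define $\Phi$ with $\sigma=\delta/2$. Let $n=k\lceil\sigma^{-1}\ln(1/\delta)\rceil$, and let $A$ be a uniformly random set of $k$ items. With $s$ and $x_A$ as before, put
$$f_A=\min\{1-\delta,\ \Phi(x_A,s-x_A)\},\qquad f_0=\min\{1-\delta,\ 1-e^{-s}\}.$$
These functions are monotone and submodular by the properties of $\Phi$, and $f_A(A)=1-\delta$.

They differ at a fixed $S$ only if $s<\ln(1/\delta)$ and $x_A>2\sigma$. The first condition gives $\mathbb E\,x_A\le\sigma$. By Hoeffding's inequality for sampling without replacement, they differ with probability at most $e^{-2\sigma^2k}$.

A set of cost at most $\alpha_2c(A)$ has at most $tk+1$ items. For large $k$, its value under $f_0$ is below $\alpha_1(1-\delta)$. As in Proposition 5, an algorithm with $J$ queries succeeds with probability at most $Je^{-2\sigma^2k}$. ∎

Propositions 5 and 6 give the lower bounds of Theorem 1 for the Pairwise cost. The Mixed cost includes both the Pairwise and the Linear cost, so its lower bounds follow as well. Unit distances are Euclidean, so Proposition 3 is also optimal.

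## 7 Conclusion

We extended the approximate Pareto frontiers of Vombatkere and Terzi to pairwise-distance costs, with or without an added linear cost. Two explicit curves separate the guarantees that take polynomially, quasi-polynomially and exponentially many queries. Theorem 1 does not decide the points on the curves themselves. The algorithms enumerate seeds whose size depends on $p$ and $\varepsilon$, and we have not evaluated them experimentally. Reaching the lower curve with a small polynomial running time remains open.

## References

1. K. Vombatkere and E. Terzi. Approximate Pareto frontiers for submodular utility and cost tradeoffs. CIKM 2026. arXiv:2602.15964.
2. M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.
3. A. Kulik, H. Shachnai and T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Math. Oper. Res.*, 2013.
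4. M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.
5. Y. Azar and I. Gamzu. Efficient submodular function maximization under linear packing constraints. ICALP 2012.
6. N. Guttmann-Beck and R. Hassin. Approximation algorithms for min-sum $p$-clustering. *Discrete Appl. Math.*, 1998.
7. M. Kargar and A. An. Discovering top-$k$ teams of experts with/without a leader in social networks. CIKM 2011.
8. S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC 1995.
9. M. Langberg and L. Schulman. Universal $\varepsilon$-approximators for integrals. SODA 2010.
10. M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.
11. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
12. C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS 2000.
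13. G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.
14. V. Mirrokni, M. Schapira and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.
15. P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, revised 2026.
16. M.-F. Balcan and N. Harvey. Learning submodular functions. STOC 2011.
17. E. Ben-Sasson, S. Lovett and N. Ron-Zewi. An additive combinatorics approach relating rank to communication complexity. *J. ACM*, 2014.
18. G. Bergman and H. Lenstra. Subgroups close to normal subgroups. *J. Algebra*, 1989.
19. I. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
20. T. Tao and V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.
21. I. Ruzsa. An analog of Freiman's theorem in groups. *Astérisque* 258, 1999.
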